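# Iterative Bayesian inversion with Lipschitz forward models: the optimal cost exponent is reached in a bounded number of iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much can be gained by iterating an ensemble method when the prior and the noise are Gaussian and the forward model is a Lipschitz black box. Let $\kappa-1$ bound the squared Lipschitz constant in the prior and noise norms, and let $z$ be a lower bound on the prior mean of the unnormalized likelihood. We fix $\kappa$, let $z\to0$, and take the worst case over models, data and dimensions. Approximate posterior sampling then takes $z^{-(1-1/\kappa)+o(1)}$ model evaluations with one iteration, and $z^{-(\sqrt\kappa-1)/(\sqrt\kappa+1)+o(1)}$ with unlimited iterations. The main result is that the second exponent is already attained with a number of iterations that depends on neither $\kappa$, $z$ nor the dimension. Two iterations are not enough, and our proof gives 350. The method uses no derivatives. It combines Gaussian mixture resampling, weights shrunk towards uniform, and a randomized linear update. The lower bounds hold for every black-box method, even with derivatives.

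**Keywords** Bayesian estimation · Ensemble methods · Gaussian mixtures · Iterative importance sampling · Query complexity

**Mathematics Subject Classification (2020)** 62F15 · 65C05 · 65Y20

## 1 Introduction

In reservoir engineering and other geosciences, the cost of Bayesian inversion is dominated by runs of the forward model. The members of an ensemble can be run in parallel, but the iterations must follow one another. Iterative smoothers such as ES-MDA [12] and EnRML [8] therefore use few iterations. Their linear updates leave a bias in nonlinear problems. Importance weights remove the bias, but tend to collapse [5].

Stordal [21] joined the two approaches in the iterative adaptive Gaussian mixture smoother (IAGS). Each iteration samples from a Gaussian mixture, applies a linear update, and shrinks the importance weights towards uniform as in [22]. That paper closes by asking how $N$ samples and $J$ iterations compare with a single batch of $NJ$ samples. Its convergence theorem does not decide this, since the constants come from an assumed bound on the weights.

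We study the question for all methods at once. Assume that the prior and the noise are Gaussian, that the forward model has Lipschitz constant at most $\sqrt{\kappa-1}$, and that rejection sampling from the prior accepts with probability at least $z$. Let $C_J(z)$ be the number of model evaluations that the best method with $J$ iterations needs, in the worst case, to sample the posterior within $1/10$ in total variation. We prove that, for fixed $\kappa>1$ and $z\to0$,

$$
C_1(z)=z^{-(1-1/\kappa)+o(1)},\qquad
C_J(z)=z^{-\frac{\sqrt\kappa-1}{\sqrt\kappa+1}+o(1)}\quad\text{for }350\le J\le\infty. \tag{1.1}
$$

The exponent for $J=2$ is strictly larger than that for $J=\infty$. Thus iteration reduces the cost by a power, and after a fixed number of iterations even a fully sequential method cannot reduce that power further. We assume no log-concavity, unimodality, mixing or bound on the weights. We do not find the least sufficient number of iterations, which lies between 3 and 350.

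Sample sizes for importance sampling with a given proposal are studied in [1, 7, 13]. Exponential lower bounds are known for local Markov chains in nonlinear regression [4]. For general smooth targets, the query complexity is known up to a constant in an exponent proportional to the dimension [14]. The number of parallel rounds needed for log-concave targets is studied in [11, 23]. The closest work that we know is [24], on Gaussian measures tilted by a globally Lipschitz log-likelihood. It finds the dimension-free query complexity of exact sampling and also considers approximate sampling. Our log-likelihood is quadratic in the model output and need not be Lipschitz, and our main concern is the number of iterations.

Several ingredients are borrowed. Weight shrinkage [22] is related to defensive mixtures [15]. The kernel is the one used in [9], the ancestral weights are those of sequential Monte Carlo samplers [10], and particles that follow a noised posterior appear in [20]. The sign flips in our linear update are those of the Barker proposal [17]. We combine runs through conditional particle systems [2] and harmonic mean weights, as in [16]. The proofs use the entropy argument of Otto and Villani [19] and hidden directions in the tradition of [18].

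Section 2 defines the algorithms and Section 3 states the results. Section 4 relates them to existing smoothers, and Section 5 concludes. The proofs are in the Appendix.

## 2 Bayesian estimation

After an affine change of variables, the model is

$$
X\sim\mu=N(0,I_d),\qquad Y=\mathcal G(X)+\text{noise},
$$

where the noise is $N(0,R)$ in $\mathbb R^{n_y}$. Write $\|v\|_R^2=v^TR^{-1}v$. For fixed data $y$, put

$$
r(x)=\|y-\mathcal G(x)\|_R,\qquad g=e^{-r^2/2},\qquad Z=\mu(g),\qquad \pi=g\mu/Z.
$$

We assume that $\mathcal G$ is $\rho$-Lipschitz into the norm $\|\cdot\|_R$, so that $r$ is $\rho$-Lipschitz, and that $Z\ge z$. We write $\ell=\lceil\log(1/z)\rceil$.

For $0\le q\le1$, let $K_q(x,\cdot)=N(qx,(1-q^2)I)$. These kernels are reversible with respect to $\mu$, and $K_qK_{q'}=K_{qq'}$. For a measure $\nu$, write $\nu_q=\nu K_q$. The density of $\pi_q$ with respect to $\mu$ is $u_q=K_qg/Z$.

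### 2.1 Iterative importance sampling with weight shrinkage

A *scheme* is a random sequence $S_1,\dots,S_J$ that can be simulated step by step, where $S_j$ records the history up to step $j$. It comes with scores $\omega_j=\omega_j(S_j)>0$ and an output point $X=X(S_J)$ such that, for bounded $f$,

$$
\mathbf E\,\omega_j=Z,\qquad \mathbf E[\omega_Jf(X)]=\mu(gf). \tag{2.1}
$$

Let $Q$ be the law with density $\omega_J/Z$ with respect to the law of the scheme. Under $Q$, we have $X\sim\pi$.

A schedule $0<q_1<\dots<q_J=1$ defines the *kernel scheme*

$$
x_1\sim\mu,\qquad x_{j+1}\sim K_{q_j/q_{j+1}}(x_j,\cdot),\qquad \omega_j=g(x_j),\qquad X=x_J. \tag{2.2}
$$

**Algorithm 1** Resampling with weight shrinkage, $\alpha=1/J$

1. Draw $S_1^1,\dots,S_1^N$ independently and set $U_1^i=1$.
2. At step $j$, compute
$$\widehat Z_j=\frac1N\sum_iU_j^i\omega_j^i,\qquad \widehat W_j^i=\frac{U_j^i\omega_j^i}{N\widehat Z_j},\qquad W_j^i=\alpha\widehat W_j^i+\frac{1-\alpha}N .$$
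3. If $j<J$, do the following independently for each $i$: draw a parent $a$ with probability $W_j^a$, draw $S_{j+1}^i$ given $S_j^a$, and set $U_{j+1}^i=U_j^a/(NW_j^a)$. Return to item 2 with $j+1$.
4. Output $\widehat Z=\widehat Z_J$ and $\widehat\Psi=\sum_i\widehat W_J^i\delta_{X^i}$.

For the kernel scheme, each step samples from a Gaussian mixture and needs one batch of model evaluations.

### 2.2 A linear update with exact weights

Fix a point $x$, a number $s\in(0,1)$ and a gain $\theta>0$. Put

$$
k=\ell^2,\qquad h=\min\{1,\ \ell^{-1}(1-s^2)^{-1/2}\},\qquad \lambda=\theta\sqrt{(1-s^2)/\ell},
$$

$$
e(\zeta)=\frac{r(\sqrt{1-h^2}\,x-h\zeta)-r(\sqrt{1-h^2}\,x+h\zeta)}{2\rho h},\qquad \zeta\in\mathbb R^d.
$$

The function $e$ is odd and 1-Lipschitz. Draw $\zeta\sim\mu$, keep it with probability $(1+\tanh\lambda e(\zeta))/2$, and otherwise change its sign. The result has density $1+\tanh\lambda e$ with respect to $\mu$. Let $P_{x,s}$ be the law of $k$ independent draws $\xi=(\xi_1,\dots,\xi_k)$ of this kind. The updated point and its score are

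$$
X(x,\xi)=sx+\sqrt{\frac{1-s^2}{k}}\sum_{i=1}^k\xi_i,\qquad
\omega(x,\xi)=\frac{g(X(x,\xi))}{\prod_{i}(1+\tanh\lambda e(\xi_i))}. \tag{2.3}
$$

The update takes two batches and $2k+1$ evaluations. For small $\lambda$, its mean displacement is approximately a multiple of the covariance between the perturbations and the misfit, as in a Kalman step. Under $P_{x,s}$, the mean of $\omega(x,\xi)f(X(x,\xi))$ is exactly $K_s(gf)(x)$.

A schedule $0<q_1<\dots<q_n<1$ with $n\ge2$, together with a gain $\theta$, defines the *linear scheme*. It has $J=n+1$ steps.

- Steps $1,\dots,n-1$ are as in (2.2).
- Step $n$ draws $s$ uniformly from $[q_{n-1},q_n]$, then $x\sim K_{q_{n-1}/s}(x_{n-1},\cdot)$, and then a trial update $\xi'\sim P_{x,s}$. Its score is $\omega(x,\xi')$.
- Step $n+1$ draws a fresh $\xi\sim P_{x,s}$. Its score is $\omega(x,\xi)$ and the output is $X(x,\xi)$.

Condition (2.1) holds. The trial update serves only to decide which points $x$ receive more evaluations.

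### 2.3 Combining different schemes

Different parts of the posterior may need different schedules, and we do not know which. A *design* is a kernel scheme or a linear scheme whose schedule has at most 172 points and whose parameters are rational. Fix a probability distribution that gives positive mass to every design.

A *run* draws a design, executes Algorithm 1, and selects one final particle according to $\widehat W_J$.

A *conditional run given $X$* draws a design and one history from $Q(\cdot\mid X)$. It then executes Algorithm 1 with this history imposed on one ancestral line, all other particles being generated as usual.

Drawing from $Q(\cdot\mid X)$ is simple. In the kernel scheme, we run the kernels backwards from $X$. In the linear scheme, $s$ is uniform and $(x,\xi)$ is standard Gaussian conditioned on $X(x,\xi)=X$. The earlier points are then drawn backwards from $x$, and $\xi'\sim P_{x,s}$.

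**Algorithm 2** Bounded number of iterations

1. Perform a run, obtaining a point $X$ and an estimate $\widehat Z^{(0)}$.
2. Perform $\ell$ independent conditional runs given $X$, obtaining $\widehat Z^{(1)},\dots,\widehat Z^{(\ell)}$.
3. Give $X$ the weight $\Omega=(\ell+1)\big/\sum_{i=0}^{\ell}(1/\widehat Z^{(i)})$.
4. Carry out items 1–3 independently $\ell^3$ times in parallel. Output the mean weight $\widehat Z$ and the normalized weighted sample $\widehat\Psi$.

A run takes at most $171+4=175$ batches. Algorithm 2 therefore takes at most 350 batches and $O(\ell^6N)$ evaluations.

## 3 Large sample asymptotics

The argument is as follows. We follow a part of the posterior as the kernels $K_q$ carry it towards the prior. On the scale $D=\sqrt{2\log(1/Z)}$, it is described by its rarity $b(q)$ under the prior and its misfit $p(q)$. These satisfy $p+\rho b\le\sqrt{1+\rho^2}$.

The uniform part of the weights keeps particles on this path while $b$ is small. The likelihood part keeps them there once $b$ is large. The optimal exponent is the cost at the crossing between the two regimes.

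If there is some margin at the crossing, resampling advances geometrically. If there is almost none, the inequalities behind the bound are almost equalities. The misfit then behaves almost linearly along the path, and a linear update completes the journey.

### 3.1 Assumptions and definitions

The class $\mathcal M(\kappa,z)$ consists of all problems, with any $d$, $n_y$ and $y$, that satisfy the following.

**A1** The prior is $N(0,I_d)$ and the noise is $N(0,R)$.

**A2** $\|\mathcal G(x)-\mathcal G(x')\|_R\le\rho|x-x'|$ for all $x,x'$, where $\kappa=1+\rho^2>1$.

**A3** $Z\ge z$.

For differentiable $\mathcal G$, the number $\kappa$ bounds the condition number of the Gauss–Newton Hessian. By Jensen's inequality, A3 holds with $z=\exp(-\mu(r^2)/2)$. Define

$$
\sigma=\frac{\rho}{\sqrt\kappa},\qquad \tau=\frac{\rho}{1+\sqrt\kappa},\qquad\text{so that}\qquad
\sigma^2=1-\frac1\kappa,\quad \tau^2=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad \frac\sigma2<\tau<\sigma.
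$$

A *method with $J$ iterations* knows everything except $\mathcal G$, which it evaluates in at most $J$ batches. Each batch may depend on earlier answers and on random numbers. Other computation is free. The method *solves* a problem if it outputs a point whose law is within $1/10$ of $\pi$ in total variation. The cost $C_J(z)$ is the least evaluation budget with which such a method solves every problem in $\mathcal M(\kappa,z)$.

We call an algorithm *uniformly consistent* if, as $z\to0$ with $\kappa$ fixed,

$$
\sup_{\mathcal M(\kappa,z)}\ \sup_{\|f\|_\infty\le1}\Big(\mathbf E|\widehat\Psi(f)-\pi(f)|+\mathbf E|\widehat Z/Z-1|\Big)\to0 .
$$

A draw from $\widehat\Psi$ then solves every problem in the class when $z$ is small.

For a scheme and a number $\Lambda>0$, put

$$
L_j=\frac{\mathbf E[\omega_J\mid S_j]}Z,\qquad \psi_0=1,\qquad \psi_j=\max\Big(1,\frac{\omega_j}Z\Big),\qquad
\mathcal E=\{L_j\le\Lambda\psi_{j-1}\text{ for all }j\}.
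$$

A *profile* consists of a nondecreasing function $M\ge0$ on $(0,1)$ and continuous functions $b,p\ge0$ on $(0,1]$ such that, with $a=b(1)$ and $\bar p=p(1)$,

$$
b(q)^2=\int_0^q2sM(s)\,ds,\qquad |p(q')-p(q)|\le\rho\int_q^{q'}\!\sqrt M\quad(q<q'),\qquad M\le\rho^2\bar p^2,\qquad a^2+\bar p^2=1. \tag{3.1}
$$

### 3.2 Main results

The first lemma says that Algorithm 1 is accurate on $\mathcal E$ once $N$ is much larger than $\Lambda$.

**Lemma 1** *For any scheme and any $F=F(S_J)$ with $|F|\le1$, let $T(F)=(NZ)^{-1}\sum_iU_J^i\omega_J^iF(S_J^i)$. Then $\mathbf E\,T(F)=Q(F)$ and*

$$
\mathbf E\,|T(F1_{\mathcal E})-Q(F1_{\mathcal E})|\le J\sqrt{(J+3)\Lambda/N}.
$$

The second says that every substantial part of the posterior contains a piece that follows a single profile.

**Lemma 2** *Take a sequence of problems satisfying A1 and A2 with $\kappa$ fixed and $D\to\infty$, and sets $A$ with $\liminf\pi(A)>0$. Along a subsequence, there are a profile and sets $A'\subset A$ with $\pi(A')\ge1/D$ such that $\nu=\pi(\cdot\mid A')$ has the following properties.*

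*(a) For rational $q\in(0,1]$ and $X_q\sim\nu_q$, we have $2\log u_q(X_q)/D^2\to b(q)^2$ and $r(X_q)/D\to p(q)$ in probability.*

*(b) With $H$ denoting relative entropy, $2H(\nu_q|\mu)/D^2\to b(q)^2$ and $p_D(q):=\nu_q(r)/D\to p(q)$ locally uniformly on $(0,1]$. The functions $p_D$ are uniformly Lipschitz on compact subsets of $(0,1)$.*

The third gives the dichotomy described above. Given a profile and $\varepsilon>0$, call a schedule *admissible* if

$$
b(q_1)^2<\tau^2+\varepsilon,\qquad b(q_{j+1})^2<\tau^2+\varepsilon+(1-p(q_j)^2)_+\quad\text{for all }j .
$$

Put $\Delta=\sigma/(500\sqrt\kappa)$.

**Lemma 3** *Every profile satisfies $a\le\sigma$ and $b^2-(1-p^2)_+\le\tau^2$. For every $\varepsilon>0$, it has an admissible rational schedule with $n\le172$ points such that one of the following holds.*

*(i) $q_n=1$.*

*(ii) $n\ge2$, $q_n<1$, $\rho\bar p\le2\sigma$, and*

$$
v:=\frac{p(q_{n-1})-p(q_n)}{\rho(q_n-q_{n-1})}\quad\text{satisfies}\quad v>0,\quad \rho^2\bar p^2-v^2<\Delta^2 .
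$$

**Lemma 4** *In the setting of Lemma 2, suppose also that $D^2/\ell$ has a finite positive limit. Let $\varepsilon>0$ and $\Lambda\ge Z^{-\tau^2-\varepsilon}$. Then there is one design, fixed along the subsequence, for which $\liminf Q(\mathcal E\mid X\in A')\ge1/2$.*

Resampling alone approaches the exponent $\tau^2$ as $J$ grows.

**Theorem 1** *Fix $\kappa>1$ and $J\ge1$. Algorithm 1 with the kernel scheme $q_j=j/J$ and $N=\lceil z^{-\beta}\rceil$ is uniformly consistent on $\mathcal M(\kappa,z)$ if $\beta>\tau^2+2\rho^2/J$. For $J=1$, it suffices that $\beta>\sigma^2$.*

With Algorithm 2, the number of iterations need not grow at all.

**Theorem 2** *Fix $\kappa>1$ and any $\beta>\tau^2$. Algorithm 2 with $N=\lceil z^{-\beta}\rceil$ is uniformly consistent on $\mathcal M(\kappa,z)$. It uses at most 350 iterations and $O(z^{-\beta}\log^6(1/z))$ evaluations of $\mathcal G$.*

**Theorem 3** *For each $\kappa>1$, there is $c_\kappa>0$ with the following property. Suppose that*

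*(a) $J\le\infty$ and $\beta<\tau^2$, or*

*(b) $J=1$ and $\beta<\sigma^2$, or*

*(c) $J=2$ and $\beta<\tau^2+c_\kappa$.*

*Then, for all small $z$, no method with $J$ iterations and $z^{-\beta}$ evaluations solves every problem in $\mathcal M(\kappa,z)$. Nor can such a method always estimate $Z$ within a factor 2 with probability $9/10$. This holds already for $n_y=1$ and $d=\lceil(2\log(1/z))^{3/2}\rceil$, even if each evaluation also returns all derivatives of $\mathcal G$ that exist at the point.*

Together, the three theorems prove (1.1).

## 4 Comparison with IAGS, ES-MDA and EnRML

The ratio of the two exponents is $\sigma^2/\tau^2=(1+\kappa^{-1/2})^2$. In the worst case, an ensemble of size $N$ with a bounded number of iterations therefore does the work of a single batch of size

$$
N^{(1+\kappa^{-1/2})^2+o(1)} .
$$

Table 1 gives some values. The gain is largest when no single direction is strongly informed by the data, and it fades as $\kappa\to\infty$.

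**Table 1** Exponents of $1/z$ in the optimal cost

| $\kappa$ | One iteration | 350 or more iterations | Ratio |
|---|---|---|---|
| 2 | 0.500 | 0.172 | 2.91 |
| 4 | 0.750 | 0.333 | 2.25 |
| 10 | 0.900 | 0.519 | 1.73 |
| 100 | 0.990 | 0.818 | 1.21 |

Theorem 3 applies to IAGS, ES-MDA, EnRML and Markov chain methods, with any tuning. The upper bounds concern our algorithms, which share the shrinkage formula of IAGS but differ from it in several ways:

- The kernel preserves the prior.
- The weights follow ancestral lines and do not involve the mixture density.
- Shrinkage is used only for resampling, and is compensated in $U$.
- The Kalman update is replaced by the local update (2.3).
- Algorithm 2 combines many runs.

We make no optimality claim for the original IAGS.

**Remark 1** The results concern the worst case over the data and are asymptotic in $z$. They do not exclude a lower cost for data drawn from the model, or for models with more structure. Algorithm 2 establishes the exponent, and its constants are not intended for practical use.

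## 5 Summary and conclusions

For Gaussian priors and noise and Lipschitz forward models, we have found the optimal worst-case cost exponent with and without iteration. The full benefit of sequential evaluation is obtained after a universal number of iterations, and derivatives do not improve either exponent. The method that achieves this is built from the three ideas combined in IAGS: Gaussian mixtures, weight shrinkage and linear updates.

The exponents for $2\le J<350$ are not determined here. In particular, we do not know whether three iterations suffice, or whether a bounded number would suffice without a linear update.

## Appendix Proofs of the lemmas and theorems

We use the following facts about the standard Gaussian measure in any dimension. The first three are classical [3], and the fourth is [6, Theorem 1.4].

**G1** If $F$ is $L$-Lipschitz, then $\mathrm{Var}_\mu F\le L^2$ and $\mu(e^{t(F-\mu F)})\le e^{t^2L^2/2}$.

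**G2** The quadratic Wasserstein distance satisfies $\mathcal W_2(\nu,\mu)^2\le2H(\nu|\mu)$.

**G3** Let $\nu$ have a bounded density with respect to $\mu$, and let $I_q=\nu_q(|\nabla\log(d\nu_q/d\mu)|^2)$. On $(0,1)$, we have $\partial_qH(\nu_q|\mu)=I_q/q$, and $I_q/q^2$ is nondecreasing. For $L$-Lipschitz $F$, we have $|\partial_q\nu_q(F)|\le L\sqrt{I_q}/q$.

**G4** A probability measure whose log-density with respect to $\mu$ is $L$-Lipschitz is the image of $\mu$ under a map with Lipschitz constant at most $\exp(L^2/2+2L)$.

### Proof of Lemma 1

For an integrable $\Phi(S_J)$, put $\Phi_j=\mathbf E[\Phi\mid S_j]$, $T_0=\mathbf E\Phi$ and $T_j=N^{-1}\sum_iU_j^i\Phi_j(S_j^i)$. The denominator of $U_{j+1}^i$ cancels the probability of choosing the parent, so $T_j$ is a martingale. This gives $\mathbf E\,T(F)=Q(F)$ and $\mathbf E\widehat Z_j=Z$.

A child of particle $a$ has

$$
\frac1{U_{j+1}}=\alpha\frac{\omega_j^a}{\widehat Z_j}+\frac{1-\alpha}{U_j^a}.
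$$

Hence $U_{j+1}\le(1-\alpha)^{-j}\le3$ for $j<J$, and $U_{j+1}\omega_j^a\le J\widehat Z_j$. It follows that

$$
U_{j+1}\psi_j(S_j^a)\le B_j:=3+J\widehat Z_j/Z,\qquad \mathbf EB_j=J+3.
$$

The children are conditionally independent, so

$$
\mathrm{Var}(T_{j+1}\mid\text{past})\le\frac{B_j}N\cdot\frac1N\sum_aU_j^a\,\mathbf E\big[\Phi_{j+1}^2/\psi_j\mid S_j^a\big].
$$

The last average has mean $\mathbf E[\Phi_{j+1}^2/\psi_j]$. Taking square roots and using the Cauchy–Schwarz inequality, we get

$$
\mathbf E|T_{j+1}-T_j|\le\sqrt{(J+3)\,\mathbf E[\Phi_{j+1}^2/\psi_j]/N}.
$$

This also holds for $j=0$, by independence.

Now take $\Phi=F1_{\mathcal E}\omega_J/Z$. Then $|\Phi_{j+1}|\le L_{j+1}1\{L_{j+1}\le\Lambda\psi_j\}$, so $\mathbf E[\Phi_{j+1}^2/\psi_j]\le\Lambda\mathbf EL_{j+1}=\Lambda$. Summing over $j$ proves the lemma. □

### Proof of Lemma 2

*Choice of $A'$.* Put $r_q=\sqrt{-2\log K_qg}$, so that $2\log u_q=D^2-r_q^2$. The Gibbs variational formula gives

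$$
r_q(x)=\inf_\gamma\Big(\int r\big(qx+\sqrt{1-q^2}\,\zeta\big)^2\gamma(d\zeta)+2H(\gamma|\mu)\Big)^{1/2},
$$

where $\gamma$ ranges over probability measures of finite relative entropy. This is an infimum of $\rho$-Lipschitz functions, so $r_q$ is $\rho$-Lipschitz.

We have $\pi_q(r_q^2)+2H(\pi_q|\mu)=D^2$. Hence $\pi_q(r_q)\le D$, and G2 gives $\pi_q(r)\le\pi(r)+2\rho D\le(1+2\rho)D$. For $X\sim\pi(\cdot\mid A)$, the random sequence

$$
\big(K_qr(X)/D,\ K_qr_q(X)/D\big)_{q\in\mathbb Q\cap(0,1]}
$$

is therefore tight in the product topology.

Pass to a subsequence that converges in law, and choose a point $(p(q),\tilde p(q))_q$ in the support of the limit. Each neighbourhood of this point has probability bounded away from zero for large $D$. By shrinking the neighbourhoods slowly enough, we obtain $A'\subset A$ with $\pi(A')\ge1/D$ on which every coordinate converges uniformly.

Given $X$, the variances of $r(X_q)$ and $r_q(X_q)$ are at most $\rho^2$, by G1. Thus $r(X_q)/D\to p(q)$ and $r_q(X_q)/D\to\tilde p(q)$ in $L^2$. Moreover,

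$$
H(\nu_q|\mu)=\nu_q(\log u_q)+H(\nu_q|\pi_q),\qquad 0\le H(\nu_q|\pi_q)\le\log D .
$$

So $2H(\nu_q|\mu)/D^2\to b(q)^2:=1-\tilde p(q)^2$, and (a) holds. Since $2H(\nu_q|\mu)+\nu_q(r^2)=D^2+2H(\nu_q|\pi)$, we also have

$$
b(q)^2+p(q)^2\ge1,\quad\text{with equality at }q=1. \tag{A.1}
$$

*The limit is a profile.* Put $M_D(q)=I_q/(qD)^2$. By G3, $M_D$ is nondecreasing,

$$
\frac{2H(\nu_q|\mu)}{D^2}=\int_0^q2sM_D\,ds\le1+o(1),\qquad |p_D'|\le\rho\sqrt{M_D}.
$$

In particular, $M_D(q)\le(1+o(1))/(1-q^2)$, which gives the Lipschitz bound in (b). By the Cauchy–Schwarz inequality,

$$
\Big(\int_q^{q'}\sqrt{M_D}\Big)^2\le\frac{\log(q'/q)}2\int_q^{q'}2sM_D\,ds. \tag{A.2}
$$

The $p_D$ are thus equicontinuous on compact subsets of $(0,1]$, and they converge locally uniformly to a continuous extension of $p$.

By Helly's theorem, we may assume that $M_D\to M$ almost everywhere, with $M$ nondecreasing. The first two relations in (3.1) then hold on $(0,1)$. From $1-p(q)^2\le b(q)^2\le b(1)^2$ and the continuity of $p$, we see that $b$ is continuous at 1. Both relations therefore extend to 1. The entropies are monotone in $q$ and have a continuous limit, so they converge uniformly.

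It remains to bound $M$. Put $E(q)=\int_q^12sM\,ds$. By (A.1), and by (A.2) applied to $M$,

$$
E(q)\le p(q)^2-\bar p^2\le\rho\,(p(q)+\bar p)\sqrt{E(q)\log(1/q)/2}.
$$

Therefore

$$
M(q)\le\frac{E(q)}{1-q^2}\le\rho^2(p(q)+\bar p)^2\frac{\log(1/q)}{2(1-q^2)}\longrightarrow\rho^2\bar p^2\qquad(q\to1).
$$

Since $M$ is nondecreasing, $M\le\rho^2\bar p^2$. □

### Proof of Lemma 3

*The margin.* From $a^2\le\rho^2\bar p^2=\rho^2(1-a^2)$ we get $a\le\sigma$. Monotonicity of $M$ gives $b\le q\sqrt M$. Together with $bb'=qM$, this yields $b'\ge\sqrt M$ almost everywhere. Hence $p+\rho b$ is nondecreasing, and its final value is $\bar p+\rho a\le\sqrt\kappa$. The margin

$$
m(q)=\big(\sqrt\kappa-\rho b(q)-p(q)\big)/\rho
$$

is therefore nonnegative and nonincreasing.

Suppose that $b=b(q)\ge\tau$, and write $p_*=\sqrt\kappa-\rho b=p+\rho m$. Direct computation gives

$$
p_*\ge\kappa^{-1/2},\qquad b^2+p_*^2=1+\kappa(\sigma-b)^2,\qquad \sqrt\kappa(\sigma-\tau)=\tau .
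$$

Consequently,

$$
\tau^2+1-p^2-b^2=\kappa\big[(\sigma-\tau)^2-(\sigma-b)^2\big]+\rho m(p_*+p)\ \ge\ \sqrt\kappa\,\tau(b-\tau)+\sigma m. \tag{A.3}
$$

This proves $b^2-(1-p^2)_+\le\tau^2$, which is trivial when $b<\tau$.

*The schedule.* If $a\le\tau$, take $q_1=1$. Otherwise define $q_1$ by $b(q_1)=\tau$, and put

$$
\Gamma=1+\frac{\sqrt\kappa}4,\qquad t_j=\Gamma^{j-2}\Big(\frac{m(q_1)}2+\frac{\varepsilon}{4\sigma}\Big),\qquad j\ge2.
$$

Define $q_j$ by $b(q_j)=\min(a,\tau+t_j)$, stopping when $q_j=1$ or $j=172$. This is well defined, since $b$ is strictly increasing where it is positive. We have

$$
b(q_{j+1})^2-b(q_j)^2\le2\sigma\big(b(q_{j+1})-b(q_j)\big).
$$

The right side is at most $\sigma m(q_1)+\varepsilon/2$ for $j=1$, and at most $\sqrt\kappa\,\tau t_j$ for $j\ge2$. By (A.3), the schedule is admissible. If it reaches 1, we are in case (i).

*The case of small margin.* Suppose that $q_{172}<1$, and put $\delta=2\Gamma^{-170}$. The inequality of arithmetic and geometric means gives $\Gamma\ge\frac54\kappa^{1/10}$, so $\delta\le10^{-16}\kappa^{-4}$. By construction,

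$$
m(q_1)\le\delta t_{172}\le\delta\sigma .
$$

Both $(a,\bar p)$ and $(\sigma,\kappa^{-1/2})$ are unit vectors, and their squared distance is $2\sigma m(1)\le2\delta\sigma^2$. It follows that

$$
\rho^2\bar p^2-a^2=\kappa(\sigma^2-a^2)\le3\kappa\sqrt\delta\,\sigma^2 .
$$

In particular, $\rho\bar p\le2\sigma$ and $q_1\ge\tau/(\rho\bar p)\ge1/4$. Since $a^2\le q_1^2M(q_1)+(1-q_1^2)\rho^2\bar p^2$, we obtain

$$
\rho^2\bar p^2-M(q_1)\le48\kappa\sqrt\delta\,\sigma^2 .
$$

On the other hand,

$$
\frac{p(q_1)-p(q_{172})}\rho\ge t_{172}-m(q_1)\ge(1-\delta)t_{172}\ge(1-\delta)(q_{172}-q_1)\sqrt{M(q_1)} .
$$

Thus some interval $[q_{n-1},q_n]$ has $v\ge(1-\delta)\sqrt{M(q_1)}>0$. For that interval,

$$
\rho^2\bar p^2-v^2\le48\kappa\sqrt\delta\,\sigma^2+8\delta\sigma^2<\Delta^2 .
$$

Ending the schedule at $q_n$ gives case (ii).

In both cases, the inequalities that involve the schedule are strict. By continuity, its points below 1 can be replaced by rational ones. □

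### Proof of Lemma 4

Take the schedule from Lemma 3. Unless otherwise stated, probabilities refer to $Q(\cdot\mid X\in A')$.

*Kernel steps.* At such a step, $x_j\sim\nu_{q_j}$, $L_j=u_{q_j}(x_j)$ and $2\log\psi_j=(D^2-r(x_j)^2)_+$. By Lemma 2(a) and admissibility, $L_j\le\Lambda\psi_{j-1}$ with probability tending to one. This settles case (i).

In case (ii), use the linear scheme. Choose the rational gain $\theta$ so that $\vartheta=\lim\theta\sqrt\ell/D$ satisfies

$$
0<\vartheta\le v,\qquad \rho^2\bar p^2-2\vartheta v+\vartheta^2<\Delta^2. \tag{A.4}
$$

Note that $v\le\rho\bar p\le2\sigma$ by (3.1).

*Step $n$.* Here $L_n=u_s(x)$. Realize $x$ through a chain $X\to X_{q_n}\to x$ with kernels $K_{q_n}$ and $K_{s/q_n}$. When $X\sim\pi$, the ratio $u_s(x)/u_{q_n}(X_{q_n})$ has mean 1. When $X\sim\nu$, its mean is therefore at most $D$. Hence $2\log L_n\le(b(q_n)^2+o(1))D^2$ in probability, and admissibility again gives $L_n\le\Lambda\psi_{n-1}$ with probability tending to one.

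For the last step, $L_{n+1}/\psi_n\le\omega(x,\xi)/\omega(x,\xi')$. It remains to show that, with probability at least $1/2-o(1)$,

$$
\log\omega(x,\xi)-\log\omega(x,\xi')\le\tau^2D^2/2. \tag{A.5}
$$

*The update is close to the target in entropy.* Fix $s\in[q_{n-1},q_n]$. All error terms below are uniform in $s$.

The pair $(x,\xi)$ has density $(d\nu/d\mu)(X(x,\xi))$ with respect to $\mu^{\otimes(k+1)}$. By the chain rule, the mean relative entropy of $\xi$ given $x$, with respect to $\mu^{\otimes k}$, is

$$
H(\nu|\mu)-H(\nu_s|\mu)\le\tfrac12D^2(1-s^2)\big(\rho^2\bar p^2+o(1)\big). \tag{A.6}
$$

Relative entropy with respect to a product measure is superadditive. By symmetry, each $\xi_i$ therefore has mean conditional relative entropy $O(D^2/k)=o(1)$. Since $e$ is odd and 1-Lipschitz, G1 gives $\mu(e^2)\le1$. Then G2 gives

$$
\mathbf E\,e(\xi_i)^2\le1+o(1).
$$

Under $\mu^{\otimes(k+1)}$, the points $\sqrt{1-h^2}\,x\pm h\xi_i$ are standard Gaussian. For large $\ell$, their correlations with $X(x,\xi)$ are

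$$
q_\pm=s\sqrt{1-h^2}\pm h\sqrt{(1-s^2)/k}=s\sqrt{1-h^2}\pm\ell^{-2}.
$$

Under the present law, they therefore have distributions $\nu_{q_\pm}$. Hence

$$
\mathbf E\,e(\xi_i)=D\,v_D(s)\sqrt{\frac{1-s^2}k},\qquad v_D(s):=\frac{p_D(q_-)-p_D(q_+)}{\rho(q_+-q_-)} .
$$

Let $\mathcal H(s)$ be the mean relative entropy of $\xi$ given $x$ with respect to $P_{x,s}$. It equals the left side of (A.6) minus $k\,\mathbf E\log(1+\tanh\lambda e(\xi_1))$. We have $\log(1+\tanh t)=t-\log\cosh t\ge t-t^2/2$, and $v_D$ is uniformly bounded by Lemma 2(b). So

$$
\frac{2\mathcal H(s)}{D^2}\le(1-s^2)\big(\rho^2\bar p^2-2\vartheta v_D(s)+\vartheta^2+o(1)\big).
$$

The left side is nonnegative, so we may drop the factor $1-s^2$.

The map $s\mapsto s\sqrt{1-h^2}$ tends to the identity in $C^1$ on $[q_{n-1},q_n]$, and $q_+-q_-$ does not depend on $s$. Changing variables and integrating the difference quotient, we find from Lemma 2(b) that the average of $v_D$ tends to $v$. By (A.4), the average $\mathcal H$ of $\mathcal H(s)$ eventually satisfies

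$$
2\mathcal H\le\Delta^2D^2. \tag{A.7}
$$

*The trial update predicts the score.* The function $\log(1+\tanh\lambda e)$ is $2\lambda$-Lipschitz, and $\lambda\to0$. Applying G4 to each factor, we see that $P_{x,s}$ is eventually a 2-Lipschitz image of $\mu^{\otimes k}$.

Let $F$ be 1-Lipschitz in $\xi$, possibly depending on $(x,s)$, and let $\bar F=P_{x,s}(F)$. Then G1 gives $P_{x,s}(e^{t|F-\bar F|})\le2e^{2t^2}$. The entropy inequality and (A.7) yield

$$
\mathbf E|F(\xi)-\bar F|\le\inf_{t>0}\frac{\mathcal H+\log2+2t^2}{t}\le2\Delta D+O(1).
$$

Given $(x,s)$, the trial update $\xi'$ still has law $P_{x,s}$, so $\mathbf E|F(\xi')-\bar F|\le2$. By Markov's inequality, $|F(\xi)-F(\xi')|\le8\Delta D$ with probability at least $3/4-o(1)$.

We apply this, after scaling, to two functions of $\xi$. The first is $r(X(x,\xi))$, which is $\rho$-Lipschitz. The second is $\sum_i\log(1+\tanh\lambda e(\xi_i))$, whose Lipschitz constant is at most $2\lambda\sqrt k\le(2\vartheta+o(1))D$. We also have $r(X(x,\xi))/D\to\bar p$ in probability. With probability at least $1/2-o(1)$, it follows that

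$$
\frac2{D^2}\log\frac{\omega(x,\xi)}{\omega(x,\xi')}\le(\bar p+8\rho\Delta)^2-\bar p^2+32\vartheta\Delta+o(1)\le96\sigma\Delta+64\kappa\Delta^2+o(1).
$$

Since $96\sigma\Delta+64\kappa\Delta^2<\sigma^2/5<\tau^2$, this proves (A.5). □

### Proof of Theorem 1

Choose $\beta'$ strictly between the stated threshold and $\beta$, and put $\Lambda=z^{-\beta'}$. We claim that $Q(\mathcal E^c)\to0$ uniformly over the class.

If not, there are $c>0$ and a sequence of problems with $z\to0$ such that $A=\{x:Q(\mathcal E^c\mid X=x)\ge c\}$ has $\pi(A)\ge c$. Since $L_j\le1/Z$, we must have $1/Z>\Lambda$, so $D\to\infty$. Apply Lemma 2.

By (3.1), $b(q_1)^2\le\rho^2/J^2$ and $b(q_{j+1})^2-b(q_j)^2\le2\rho^2/J$. Lemma 3 then gives

$$
b(q_{j+1})^2-(1-p(q_j)^2)_+\le\tau^2+2\rho^2/J .
$$

For $J=1$, it gives $b(1)^2\le\sigma^2$. By Lemma 2(a), $Q(\mathcal E\mid X\in A')\to1$. This contradicts $A'\subset A$ and proves the claim.

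Write $T(f)$ for $T(f(X))$. For $\|f\|_\infty\le1$, Lemma 1 gives

$$
\mathbf E|T(f)-\pi(f)|\le2Q(\mathcal E^c)+J\sqrt{(J+3)\Lambda/N}\to0 .
$$

Finally, $\widehat Z/Z=T(1)$ and $\widehat\Psi(f)=T(f)/T(1)$, so

$$
|\widehat\Psi(f)-\pi(f)|\le|T(f)-\pi(f)|+|T(1)-1|. \tag{A.8}
$$

This proves the theorem. □

### Proof of Theorem 2

*The weights are exact.* In a run, let $i_1,\dots,i_J$ be the ancestral line of the selected particle. Then

$$
\widehat Z\,\widehat W_J^{i_J}=\frac{\omega_J^{i_J}}{N^J\prod_{j<J}W_j^{i_j}} .
$$

Multiply the law of the run by $\widehat Z/Z$ and call the result $\widetilde{\mathbf P}$. The probabilities of choosing the parents on this line cancel. Under $\widetilde{\mathbf P}$, the design has its original law, the indices are uniform, the line has law $Q$, and the other particles follow the usual rule. In other words, $X\sim\pi$, and given $X$ the run is a conditional run. This is the change of measure of [2].

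Apply it to item 1 of Algorithm 2. Under $\widetilde{\mathbf P}$, the estimates $\widehat Z^{(0)},\dots,\widehat Z^{(\ell)}$ are i.i.d. given $X$. The weight $\Omega$ is symmetric in them, and the ratios $\Omega/\widehat Z^{(i)}$ average to 1. For bounded $\Phi$, we therefore have

$$
\mathbf E\Big[\frac\Omega Z\,\Phi(\Omega,X)\Big]=\widetilde{\mathbf E}\Big[\frac{\Omega}{\widehat Z^{(0)}}\,\Phi(\Omega,X)\Big]=\widetilde{\mathbf E}\,\Phi(\Omega,X). \tag{A.9}
$$

In particular, $\mathbf E[\Omega f(X)]=Z\pi(f)$.

Let $w(x)$ be the probability that a conditional run given $x$ returns $\widehat Z\le\ell Z$. Since $\Omega\le(\ell+1)\min_i\widehat Z^{(i)}$, (A.9) gives

$$
\mathbf E\Big[\frac\Omega Z\,1\{\Omega>\ell(\ell+1)Z\}\Big]\le\pi\big((1-w)^{\ell+1}\big)\le\pi(w<\ell^{-1/2})+e^{-\sqrt\ell}. \tag{A.10}
$$

*Almost all of the posterior is served by some design.* We claim that $\pi(w<\ell^{-1/2})\to0$ uniformly over the class. Put $\varepsilon=(\beta-\tau^2)/2$ and $\Lambda=z^{-\tau^2-\varepsilon}$. Suppose that $A=\{w<\ell^{-1/2}\}$ has $\liminf\pi(A)>0$ along a sequence of problems with $z\to0$.

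If $1/Z\le\Lambda$ along a subsequence, take $A'=A$ and the kernel scheme with one step. Then $\mathcal E$ is certain. Otherwise, $D^2/\ell$ has a finite positive limit along a subsequence, and we apply Lemmas 2 and 4. In both cases we obtain a fixed design, of some probability $c_0>0$, and sets $A'\subset A$ such that eventually

$$
\pi(A')\ge(2\ell)^{-1/2},\qquad Q(\mathcal E\mid X\in A')\ge\tfrac12-o(1).
$$

Given this design, the $\widetilde{\mathbf P}$-probability that the selected line lies in $\mathcal E$ and that $\widehat Z>\ell Z$ equals

$$
\mathbf E\big[T(1_{\mathcal E})1\{\widehat Z>\ell Z\}\big]\le\mathbf P(\widehat Z>\ell Z)+\mathbf E|T(1_{\mathcal E})-Q(\mathcal E)|\le\frac1\ell+O(z^{\varepsilon/2}).
$$

Here we used Markov's inequality and Lemma 1. The right side is $o(\pi(A'))$, so

$$
\pi(w1_{A'})\ge c_0\big(\tfrac12-o(1)\big)\pi(A').
$$

This contradicts $w<\ell^{-1/2}$ on $A'$, and the claim follows.

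*Conclusion.* Let $\bar T(f)$ be the average of the $\ell^3$ independent copies of $\Omega f(X)/Z$. Split each weight $\Omega/Z$ at $\ell(\ell+1)$. The truncated weight has second moment at most $\ell(\ell+1)$. For $\|f\|_\infty\le1$, (A.10) therefore gives

$$
\mathbf E|\bar T(f)-\pi(f)|\le2\pi(w<\ell^{-1/2})+2e^{-\sqrt\ell}+\sqrt{\ell(\ell+1)/\ell^3}\to0
$$

uniformly. Inequality (A.8) with $\bar T$ in place of $T$ finishes the proof. The numbers of iterations and evaluations were counted in Section 2.3. □

### Proof of Theorem 3

*A family of problems.* Put $D_0=\sqrt{2\log(1/z)}$ and $d=\lceil D_0^3\rceil$. Let $\Pi$ be the projection onto the centred ball of radius $B=\sqrt d+D_0^{5/4}$. For orthonormal $v_1,v_2$, put

$$
t(x)=\big(\langle\Pi x,v_1\rangle,\ \langle\Pi x,v_2\rangle\big)/D_0 .
$$

Any $\rho$-Lipschitz $\phi:\mathbb R^2\to[0,1]$ defines a problem in $\mathcal M(\kappa,z)$, with $y=0$, $R=1$ and $\mathcal G(x)=D_0\phi(t(x))$.

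By G1, $\mu(\Pi x\ne x)\le\exp(-D_0^{5/2}/2)=o(z)$, so Laplace's method in two dimensions applies. The posterior of $t(x)$ concentrates near the minimizers of $|t|^2+\phi(t)^2$, and $-2D_0^{-2}\log Z$ tends to the minimum.

Suppose that the minimizer $t^*$ is unique and that $0<c<t_2^*$. Put

$$
\phi^c(t)=\phi(t_1,\min(t_2,c)).
$$

All minimizers for $\phi^c$ have $t_2\le c$, and its minimum is strictly larger than that for $\phi$. The total variation distance between the two posteriors thus tends to 1, and the ratio of their normalizing constants tends to infinity.

The two models agree on the open set $\{t_2(x)<c\}$. Draw $(v_1,v_2)$ uniformly at random. It suffices to show that, with probability tending to one, the method run on $\phi^c$ evaluates only points of this set. For some choice of $(v_1,v_2)$, its outputs on the two models then coincide with probability tending to one, and it fails on one of them.

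For fixed $x$, the usual bounds for projections of a uniform point on a sphere give

$$
\mathbf P(|t(x)|\ge c),\ \ \mathbf P(t_2(x)\ge c\mid v_1)\ \le\ \exp\Big(-\frac{(d-2)c^2D_0^2}{2B^2}\Big)=z^{c^2-o(1)}. \tag{A.11}
$$

A union bound over $z^{-\beta}$ points therefore succeeds whenever $\beta<c^2$.

*Cases (a) and (b).* For $1<\gamma<\sqrt\kappa$, take

$$
\phi(t)=\min\{1,(\gamma-\rho t_2)_+\}.
$$

The unique minimizer is $t^*=(0,\rho\gamma/\kappa)$, with value $\gamma^2/\kappa<1$.

For (a), take $c=(\gamma-1)/\rho<t_2^*$. Then $\phi^c\equiv1$. All evaluation points of the run on $\phi^c$ are thus independent of $(v_1,v_2)$, for any number of iterations, and (A.11) applies. As $\gamma\to\sqrt\kappa$, we have $c\to\tau$.

For (b), the points of a single batch are independent of $(v_1,v_2)$ for every model. So any $c<\rho\gamma/\kappa$ will do. This bound tends to $\sigma$ as $\gamma\to\sqrt\kappa$.

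*Case (c).* Choose a unit vector $u\in\mathbb R^2$ with $u_1>0$ and $\sigma u_2>\tau$. Put

$$
\phi_0(t_1)=\sqrt{1-\min\{(t_1)_+,\sigma\}^2},\qquad \phi(t)=\min\{\phi_0(t_1),\ (\gamma-\rho\langle u,t\rangle)_+\}.
$$

The function $\phi_0$ is $\rho$-Lipschitz, and $t_1^2+\phi_0(t_1)^2\ge1$. For $1<\gamma<\sqrt\kappa$, the unique minimizer is therefore $t^*=(\rho\gamma/\kappa)u$.

On the disc $|t|\le\tau$, we have $\sqrt\kappa-\rho\langle u,t\rangle\ge1$. Equality holds only at $\tau u$, where $\phi_0<1$. Hence $\sqrt\kappa-\rho\langle u,t\rangle>\phi_0(t_1)$ on the whole disc. By compactness, we can choose $\gamma<\sqrt\kappa$ and $c$ with $\tau<c<t_2^*$ such that $\phi=\phi^c=\phi_0$ on $|t|\le c$.

Run the method on the model $\phi_0$. Its first batch is independent of $(v_1,v_2)$, and its second depends on them only through $v_1$. By (A.11), with probability tending to one, the first batch lies in $\{|t|<c\}$ and the second in $\{t_2<c\}$. On this event, the run on $\phi^c$ receives the same first answers and so uses the same two batches. This proves (c) with $c_\kappa=c^2-\tau^2$.

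In all three cases, the models being compared agree on open sets around the evaluation points. The argument is therefore unchanged when derivatives are returned. □
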